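# A Short Proof of the Upper Bound for Recovery of Corrupted Labels by Finite Query Testing

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Seong's finite query-testing scheme, corrupted labels are repaired from sums, over a finite field, of random subsets of the labeling errors. His main theorem gives a number of queries that suffices for maximum a posteriori (MAP) decoding. We prove it with two elementary lemmas and one union bound. The proof covers every finite field and every fixed inclusion probability strictly between zero and one. It also replaces the joint entropy in the original condition by the entropy of the errors alone, which matches the lower bound. The original description of the model admits several readings. We prove the theorem in each reading in which the labels are identifiable and show that it is false in the others.

**Keywords:** corrupted label; query testing; finite field; MAP decoding; upper bound

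**MSC:** 94A15; 94A29

## 1. Introduction

Training data for supervised learning are often labeled by non-experts, and the resulting mistakes harm the trained model [1]. Having an expert inspect every sample is costly. Seong [2] proposed to ask pooled questions instead. Each query selects a random subset of the $N$ samples and returns the sum of their labeling errors in the field with $K$ elements, where $K$ is the number of classes.

The main result of [2], its Theorem 2, is a sufficient condition on the number $M$ of queries. The argument given there uses three typical sets, a Gallager-type bound, a recursion for collision probabilities, and separate estimates of four partial sums. It also has two gaps, described in Section 4.4.

In this paper, we give a short, self-contained proof. We classify a wrong candidate by the values that occur at least $L$ times in its difference from the true error vector, where $L$ is a constant. Suppose that these values generate the additive subgroup $V$. Then the candidate passes one query with probability at most about $1/|V|$. Up to a polynomial factor, there are at most $|V|^{RN}$ such candidates, where $R$ is any number above the base-$K$ entropy of one labeling error. Hence slightly more than $RN$ queries suffice, whatever $V$ is.

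One qualification is necessary. We take the problem as posed in Section 3.1 of [2]: find the errors, and remove them from the corrupted labels. The decoding rule printed in Section 3.2 of [2] omits the corrupted labels, and for that rule the theorem is false except in degenerate cases. Corollary 1 settles both versions.

## 2. Related Work

Recovery of binary labels from XOR queries was studied in [3,4]. Mathematically, the present problem is source coding with a random linear map. For a matrix that is uniform over the field, a typical set and a union bound suffice, because each nonzero vector lies in the kernel with probability exactly $K^{-M}$; see [5,6]. We keep this classical outline. The zero-one matrices of [2], however, have that property only when $K=2$ and the entries are unbiased.

Biased matrices whose nonzero entries are uniform on $\mathbb F_K\setminus\{0\}$ were analyzed in [7–9]. The closest of these works is that of Li, Bassi and Kieffer [9], who obtain the entropy threshold under MAP decoding. Their Proposition 2 separates candidates at Hamming distance $\alpha N$ and produces two error exponents. They also note that the source must be determined by the vector being measured, a condition that reappears in our Corollary 1. Their ensemble agrees with that of [2] only for $K=2$. We are not aware of an earlier complete proof of Seong's theorem for general $K$.

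Our ingredients have precedents. Error events indexed by subgroups are familiar from group codes [10,11]. Classifying a vector by a subgroup that contains all but a few of its entries is the idea behind Wood's notion of depth for random integer matrices [12]. The entropy comparison in Lemma 1 is a case of Han's inequality [13], which we reprove. Our contribution is to combine these ideas with a constant frequency cutoff, so that the analysis of a query reduces to one binomial variable modulo a prime.

## 3. Finite Query-Testing Scheme

### 3.1. Problem Statement

Let $K=\ell^m$ with $\ell$ prime. The true labels $\mathbf x$ and the corrupted labels $\mathbf c$ belong to $\mathbb F_K^N$. The pairs $(x_i,c_i)$ are independent and identically distributed (i.i.d.), with

$$
\Pr(x_i=a)=\begin{cases}1-p,&a=0,\\[2pt] \dfrac{p}{K-1},&a\ne0,\end{cases}
\qquad
\Pr(c_i=b\mid x_i=a)=\begin{cases}1-\gamma,&b=a,\\[2pt] \dfrac{\gamma}{K-1},&b\ne a.\end{cases}
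\tag{1}
$$

Here $p<1/2$ is the imbalance rate and $\gamma$ is the mislabeling probability. The error vector is $\mathbf s=\mathbf c-\mathbf x$.

The query matrix $\mathbf Q\in\{0,1\}^{M\times N}$ is independent of the labels. Its entries are independent, and each equals $1$ with probability $\delta$. The responses, computed in $\mathbb F_K$, are

$$
\mathbf y=\mathbf Q\mathbf s. \tag{2}
$$

We assume $0<\delta<1$, since otherwise all queries are identical. The parameters $K,p,\gamma,\delta$ are fixed as $N\to\infty$; a varying $\delta$ is treated in Section 4.4. Logarithms have base $2$.

### 3.2. Decoding

The decoder computes

$$
\hat{\mathbf s}=\arg\max_{\mathbf z}\Pr(\mathbf s=\mathbf z\mid\mathbf Q,\mathbf y),\qquad \hat{\mathbf x}=\mathbf c-\hat{\mathbf s}, \tag{3}
$$

with ties broken arbitrarily. Its error probability is $P_E=\Pr(\hat{\mathbf s}\ne\mathbf s)$, which equals $\Pr(\hat{\mathbf x}\neq\mathbf x)$. A MAP estimate has the least error probability among all estimates based on the same observations. We may therefore bound $P_E$ by analyzing any convenient decoder.

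### 3.3. Labeling Error

Call a distribution on $\mathbb F_K$ *symmetric* if all nonzero elements have the same probability. The entries of $\mathbf s$ are i.i.d. and symmetric, and this is the only consequence of (1) needed to recover $\mathbf s$.

Two other versions of $\mathbf s$ appear in [2]. The text writes $\mathbf s=\mathbf c+\mathbf x$, which agrees with our definition in characteristic two, while Equation (9) there computes the distribution for $\mathbf s=\mathbf c$. Both versions also have i.i.d. symmetric entries, because $(ax_i,ac_i)$ has the same distribution as $(x_i,c_i)$ for every $a\neq0$. Thus our bounds on $\Pr(\hat{\mathbf s}\ne\mathbf s)$ apply to all three.

## 4. Bounds on Performance for Recovery of Corrupted Labels

### 4.1. Lower Bound

For comparison, we recall the lower bound of [2] with its proof condensed. It is not used in the proof of the upper bound.

**Theorem 1.** *Every estimate of $\mathbf s$ from $(\mathbf Q,\mathbf y)$ has error probability*

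$$
P_E\ge\frac{H(\mathbf s)-M\log K-1}{N\log K}. \tag{4}
$$

**Proof of Theorem 1.** By independence, the chain rule and Fano's inequality [14],

$$
H(\mathbf s)=H(\mathbf s\mid\mathbf Q)=H(\mathbf y\mid\mathbf Q)+H(\mathbf s\mid\mathbf Q,\mathbf y)\le M\log K+1+P_EN\log K. \qquad\square
$$

### 4.2. Upper Bound

**Theorem 2.** *Let $\mathbf s$ have i.i.d. symmetric entries, and let $0<\delta<1$. Under MAP decoding, $P_E\to0$ whenever*

$$
\liminf_{N\to\infty}\frac MN>\frac{H(s_1)}{\log K}. \tag{5}
$$

*In particular, for any fixed $\epsilon>0$ and $0<\alpha<1/2$, we have $P_E\to0$ if, for all large $N$,*

$$
\frac MN>\frac{H(x_1,s_1)+2\epsilon}{-\log\left(K^{-1}+(1-K^{-1})\left(1-\dfrac{\delta}{1-K^{-1}}\right)^{\lceil\alpha N\rceil}\right)}. \tag{6}
$$

Condition (6) is that of Theorem 2 in [2]. The symbol $H(\mathbf x,\mathbf s)$ there denotes entropy per sample, as its typical sets show. Reading it as the entropy of the whole vectors would only strengthen the hypothesis.

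### 4.3. Proof of Theorem 2

We regard $\mathbb F_K$ as an $m$-dimensional vector space over $\mathbb F_\ell$. The letter $V$ ranges over its subspaces, whose number does not depend on $N$. The first lemma limits the number of candidates.

**Lemma 1.** *Let $R>H(s_1)/\log K$. There are sets $\mathcal T=\mathcal T_N\subseteq\mathbb F_K^N$ with $\Pr(\mathbf s\in\mathcal T)\to1$ such that, for every $V$, each coset of $V^N$ contains at most $|V|^{RN}$ elements of $\mathcal T$.*

**Proof of Lemma 1.** Write $P$ for the distribution of $\mathbf s$, and put

$$
\mathcal T=\left\{\mathbf z:\ P(\mathbf z)>0\ \text{ and }\ \frac{P(\mathbf z)}{P(\mathbf z+V^N)}\ge|V|^{-RN}\ \text{ for all }V\right\}.
$$

Each element of $\mathcal T$ carries at least a fraction $|V|^{-RN}$ of the probability of its coset. This gives the counting claim.

The condition for $V=\{0\}$ is automatic. Let $\dim V=k\ge1$. By the law of large numbers,

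$$
-\frac1N\log\frac{P(\mathbf s)}{P(\mathbf s+V^N)}\longrightarrow H(s_1\mid s_1+V)\quad\text{in probability},
$$

so it suffices to show that this limit is less than $R\log|V|$.

Choose a basis of $\mathbb F_K$ whose last $k$ vectors span $V$, and let $S_1,\dots,S_m$ be the coordinates of $s_1$. Permuting coordinates fixes zero and permutes the nonzero elements, so it preserves the distribution of $s_1$. Hence the numbers $h_j=H(S_j\mid S_1,\dots,S_{j-1})$ satisfy

$$
h_{j+1}\le H(S_{j+1}\mid S_2,\dots,S_j)=h_j.
$$

They sum to $H(s_1)$, and the last $k$ of them sum to $H(s_1\mid s_1+V)$. Therefore

$$
H(s_1\mid s_1+V)\le\frac km H(s_1)<R\log|V|. \qquad\square
$$

The second lemma bounds the chance that a wrong candidate survives. Let $B$ be binomial with parameters $L$ and $\delta$, and define

$$
\beta_L=\max_t\ \Pr(B\equiv t \bmod \ell).
$$

Then $\beta_1=\max(\delta,1-\delta)<1$, and $\beta_L\to1/\ell$ as $L\to\infty$. Indeed, if $\omega$ is a primitive complex $\ell$-th root of unity, then

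$$
\Pr(B\equiv t\bmod \ell)=\frac1\ell\sum_{j=0}^{\ell-1}\omega^{-jt}(1-\delta+\delta\omega^j)^L, \tag{7}
$$

and $|1-\delta+\delta\omega^j|<1$ for $j\ne0$.

For $\mathbf v\in\mathbb F_K^N$, let $V_L(\mathbf v)$ be the span over $\mathbb F_\ell$ of the values that occur at least $L$ times in $\mathbf v$.

**Lemma 2.** *If $\mathbf v\ne\mathbf 0$ and $k=\dim V_L(\mathbf v)$, then $\Pr(\mathbf Q\mathbf v=\mathbf 0)\le\min(\beta_1^M,\beta_L^{kM})$.*

**Proof of Lemma 2.** The rows are independent, so consider a single row $\mathbf r$. Choose $i$ with $v_i\ne0$. Given the other entries of $\mathbf r$, at most one value of $r_i$ makes $\mathbf r\mathbf v=0$. This gives the bound $\beta_1$ for one row.

Next, choose a basis $a_1,\dots,a_k$ of $V_L(\mathbf v)$ among the values occurring at least $L$ times. For each $a_j$, mark $L$ positions where it occurs. Given the unmarked entries of $\mathbf r$,

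$$
\mathbf r\mathbf v=B_1a_1+\dots+B_ka_k+\text{constant},
$$

where the $B_j$ are independent copies of $B$. By linear independence, at most one tuple of residues of the $B_j$ modulo $\ell$ makes this zero. This gives the bound $\beta_L^k$ for one row. $\square$

**Proof of Theorem 2.** By (5), we can choose $R'>R>H(s_1)/\log K$ with $M\ge R'N$ for all large $N$. Since $\beta_L\to1/\ell$, we can fix $L$ such that

$$
\ell^R\beta_L^{R'}<1. \tag{8}
$$

Take $\mathcal T$ from Lemma 1, and consider a decoder that outputs any $\mathbf z\in\mathcal T$ with $\mathbf Q\mathbf z=\mathbf y$, if one exists. It is correct unless $\mathbf s\notin\mathcal T$ or some $\mathbf z\in\mathcal T\setminus\{\mathbf s\}$ satisfies $\mathbf Q(\mathbf z-\mathbf s)=\mathbf 0$.

Fix $\mathbf s$ and $V$, and count the $\mathbf z\in\mathcal T$ with $V_L(\mathbf z-\mathbf s)=V$. Each value outside $V$ occurs fewer than $L$ times in $\mathbf z-\mathbf s$. Thus $\mathbf z\in\mathbf s+\mathbf u+V^N$ for some $\mathbf u$ with at most $KL$ nonzero entries. There are at most $(KN)^{KL}$ such vectors $\mathbf u$, so Lemma 1 leaves at most $(KN)^{KL}|V|^{RN}$ choices of $\mathbf z$.

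Since $\mathbf Q$ is independent of $\mathbf s$, Lemma 2 and the union bound give

$$
P_E\le\Pr(\mathbf s\notin\mathcal T)+(KN)^{KL}\left(\beta_1^M+\sum_{V\ne\{0\}}\left(\ell^{RN}\beta_L^M\right)^{\dim V}\right). \tag{9}
$$

The first term tends to zero. The factor $(KN)^{KL}$ is polynomial in $N$, while each of the finitely many terms it multiplies is exponentially small, by $\beta_1<1$ and (8). Hence $P_E\to0$.

Finally, $0<\delta/(1-K^{-1})<2$, so the denominator in (6) tends to $\log K$. Since $H(x_1,s_1)\ge H(s_1)$ and $\epsilon>0$, condition (6) implies (5). $\square$

### 4.4. Discussion

**Sharpness.** By Theorems 1 and 2, the threshold of $M/N$ for recovering $\mathbf s$ from $(\mathbf Q,\mathbf y)$ is exactly $H(s_1)/\log K$. It does not depend on $\delta$, and the parameter $\alpha$ is unnecessary.

**Comparison with earlier proofs.** In [2,9], the candidates within distance $\alpha N$ are exponentially numerous. They require an entropy estimate for binomial coefficients and lead to a second rate condition. In (9), the nearby candidates form the class $V=\{0\}$, which has polynomial size and imposes no further condition. For prime $K$, which includes the only case shared with [9], the proof is shorter still: the entropy comparison in Lemma 1 is trivial, and the sum in (9) has one term.

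The proof also avoids two gaps in [2]. First, that argument needs both of its conditions (47) and (49), but its theorem retains only (49), which is the weaker one when $\delta\le1-K^{-1}$. Second, its collision formula (12) belongs to the ensemble of [7–9] and can fail for a fixed vector and a zero-one matrix. For example, let $K=4$ and $\delta=1/2$. A row annihilates the all-ones vector with probability $1/2$ for every $N$, whereas that formula tends to $1/4$. This is why subspaces enter our proof.

**Other readings of the model.** The next statement covers all three versions of $\mathbf s$, with or without access to the corrupted labels.

**Corollary 1.** *Let $\mathbf s$ be $\mathbf c-\mathbf x$, $\mathbf c+\mathbf x$ or $\mathbf c$. Let $\mathbf w$ be $\mathbf c$ or $\mathbf 0$, and let $\tilde{\mathbf x}$ be the MAP estimate of $\mathbf x$ from $(\mathbf Q,\mathbf y,\mathbf w)$.*

1. *If $x_1$ is almost surely a function of $(s_1,w_1)$, then $\Pr(\tilde{\mathbf x}\ne\mathbf x)\to0$ under (5), and hence under (6).*
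2. *Otherwise, $\Pr(\tilde{\mathbf x}\ne\mathbf x)\to1$ for every choice of $M$.*

**Proof of Corollary 1.** In the first case, apply the function to each pair $(\hat s_i,w_i)$. This recovers $\mathbf x$ almost surely on the event $\hat{\mathbf s}=\mathbf s$, and the MAP estimate does at least as well.

In the second case, $b=\mathbb E\max_a\Pr(x_1=a\mid s_1,w_1)<1$. The estimate $\tilde{\mathbf x}$ is a function of $(\mathbf s,\mathbf w)$ and the independent matrix $\mathbf Q$. Its success probability is therefore at most $\mathbb E\max_{\mathbf a}\Pr(\mathbf x=\mathbf a\mid\mathbf s,\mathbf w)=b^N$. $\square$

Equation (6) of [2], read literally, has $\mathbf w=\mathbf 0$. If $p>0$ and $0<\gamma<1$, every value of the pair $(x_1,s_1)$ has positive probability, so the second case applies. The qualification made in Section 1 therefore cannot be removed.

**Sparse queries.** Theorem 2 remains true when $\delta=\delta_N\le1/2$ and $\delta N/\log N\to\infty$. The denominator in (6) is then at most $\log K$, so (6) still implies (5). For $j\neq0$,

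$$
|1-\delta+\delta\omega^j|^2\le1-\delta\bigl(1-\cos(2\pi/\ell)\bigr).
$$

By (7), taking $L=\lceil C/\delta\rceil$ with a large constant $C$ keeps the left side of (8) below a constant less than one. As $(KN)^{KL}=2^{o(N)}$, the terms of (9) with $V\ne\{0\}$ still vanish.

A difference in the class $V=\{0\}$ has $d$ nonzero entries, with $1\le d\le KL$. A row selects exactly one of them, and so detects the difference, with probability $d\delta(1-\delta)^{d-1}\ge\kappa d\delta$. Here $\kappa=4^{-K(C+1)}$, and we used $1-\delta\ge4^{-\delta}$. This class therefore contributes at most $\sum_{d\ge1}(KNe^{-\kappa\delta M})^d$, which tends to zero.

Some restriction on a varying $\delta$ is necessary. For $\delta=1/N$, condition (6) allows $M=O(N)$. The first sample is then missed by every query with probability bounded away from zero, so $P_E$ does not vanish when $H(s_1)>0$.

## 5. Conclusions

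We gave a short proof of the upper bound for the finite query-testing scheme over every finite field. Grouping candidates by the span of the frequent values in their difference from the error vector reduces the analysis to the single estimate (9). The resulting condition is implied by Seong's and matches his lower bound. The decoder is an exhaustive search, and efficient decoding is not addressed here.

## References

1. Song, H.; Kim, M.; Park, D.; Shin, Y.; Lee, J.-G. Learning from noisy labels with deep neural networks: A survey. *IEEE Trans. Neural Netw. Learn. Syst.* **2023**, *34*, 8135–8153.
2. Seong, J.-T. Bounds on performance for recovery of corrupted labels in supervised learning: A finite query-testing approach. *Mathematics* **2023**, *11*, 3636.
3. Mazumdar, A.; Pal, S. Semisupervised clustering by queries and locally encodable source coding. *IEEE Trans. Inf. Theory* **2021**, *67*, 1141–1155.
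4. Kim, D.; Chung, H.W. Binary classification with XOR queries: Fundamental limits and an efficient algorithm. *IEEE Trans. Inf. Theory* **2021**, *67*, 4588–4612.
5. Csiszár, I. Linear codes for sources and source networks: Error exponents, universal coding. *IEEE Trans. Inf. Theory* **1982**, *28*, 585–592.
6. Draper, S.C.; Malekpour, S. Compressed sensing over finite fields. In Proceedings of the IEEE International Symposium on Information Theory, Seoul, Republic of Korea, 2009.
7. Tan, V.Y.F.; Balzano, L.; Draper, S.C. Rank minimization over finite fields: Fundamental limits and coding-theoretic interpretations. *IEEE Trans. Inf. Theory* **2012**, *58*, 2018–2039.
8. Seong, J.-T.; Lee, H.-N. On the compressed measurements over finite fields: Sparse or dense sampling. *arXiv* **2012**, arXiv:1211.5207.
9. Li, W.; Bassi, F.; Kieffer, M. Robust Bayesian compressed sensing over finite fields: Asymptotic performance analysis. *arXiv* **2014**, arXiv:1401.4313.
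10. Como, G.; Fagnani, F. The capacity of finite Abelian group codes over symmetric memoryless channels. *IEEE Trans. Inf. Theory* **2009**, *55*, 2037–2054.
11. Krithivasan, D.; Pradhan, S.S. Distributed source coding using Abelian group codes. *arXiv* **2008**, arXiv:0808.2659.
12. Wood, M.M. Random integral matrices and the Cohen–Lenstra heuristics. *Am. J. Math.* **2019**, *141*, 383–398.
13. Han, T.S. Nonnegative entropy measures of multivariate symmetric correlations. *Inf. Control* **1978**, *36*, 133–156.
14. Cover, T.M.; Thomas, J.A. *Elements of Information Theory*, 2nd ed.; Wiley: Hoboken, NJ, USA, 2006.
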